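\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}

\title{Emergent Exploration in Goal-conditioned RL\\ Is Provably Efficient at Long Discount Horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Single-Goal Contrastive Reinforcement Learning (SGCRL) explores by pursuing a goal on which its critic has never been trained. Bastankhah et al.~\cite{bastankhah} asked whether it can have polynomial sample complexity in the tabular setting. We answer this question for an on-policy form of the algorithm, analyzing gradient descent on both representations with no assumption on what they learn. We prove that, at low temperature or long discount horizon, the trained critic scores an unseen goal by averaging its logits over the distinct visited states. At long discount horizons this average is the return of an inverse-count reward. SGCRL then finds the goal in polynomially many episodes in every finite episodic MDP. It also learns a near-optimal policy in every deterministic MDP, and in every stochastic one if a fixed vector is added to the goal representation. The discount is essential: when its horizon is proportional to the episode length, the same algorithm with a low-temperature critic can need exponentially many episodes.
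\end{abstract}

\section{Introduction}

An agent that trains a contrastive critic and always commands one hard goal explores in a directed way long before its first success~\cite{liu}. This is hard to explain. Until that success the goal does not occur in the critic's loss, so the loss says nothing about the one quantity that the actor maximizes.

Bastankhah et al.~\cite{bastankhah} gave a first account. Assuming that state--action representations equal expected future representations, they showed that the actor maximizes similarity to the goal. They also argued that training on a fixed dataset lowers this similarity at visited states. These results do not determine how the critic ranks the actions it has seen, or whether the agent ever arrives. The authors left polynomial sample complexity as an open problem.

This paper follows the whole loop, from the critic's gradient steps to the final policy, to answer the question: \emph{when does commanding an unseen goal explore efficiently?} We first show that gradient descent nearly conserves a linear function of the logits. As a result, \textbf{the score of an unseen goal is an average over visited states in which every state counts once}, however rare it is. At long discount horizons this average becomes a count-based return, and \textbf{SGCRL has polynomial sample complexity}. It needs no reward, bonus, model or coverage assumption. At discount horizons comparable to the episode length, rare states are rewarded only logarithmically, and \textbf{SGCRL can take exponential time}.

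We keep the normalized representations, backward InfoNCE loss and shared-component initialization of~\cite{bastankhah}. The training schedule differs from the one in their experiments. In each round we refit the critic on a fresh batch of episodes, and the actor takes one gradient step. Future states may also lie beyond a restart of the environment.

\section{Related Work}

Contrastive RL was introduced in~\cite{eysenbach} and its single-goal form in~\cite{liu}. Later work makes it on-policy~\cite{osman}, builds explicit intrinsic rewards from its representations~\cite{mohamed}, or uses them to plan waypoints~\cite{park}. We know of no earlier upper or lower bound on the number of episodes that SGCRL needs. The closest precedent for our description of the critic is the finding that the norm of a successor representation encodes visit counts~\cite{machado}. There the counts are extracted and added as a bonus. Here they appear in the score that the actor already uses.

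Provably efficient exploration is usually designed into an algorithm. Classical methods plan toward unknown states~\cite{kearns,rmax}. Others optimize an entropy or coverage objective~\cite{hazan,amortila}, including the sum of log-occupancies~\cite{ridel}. Standard policy-gradient guarantees assume coverage~\cite{agarwal} or obtain it from bonuses and a policy cover~\cite{pcpg}. Purpose-built exploration methods have far better rates than ours. Our contribution is to show that a contrastive critic produces a suitable objective by itself, and to show when it does not.

The proofs use several known ideas. The critic analysis is a lazy-training argument~\cite{jacot,chizat}. The truncated logarithm and its unbiased gradient estimator (Lemma~\ref{lem:basic}a) are due to Tajwar et al.~\cite{tajwar}. We also use the Moreau-envelope analysis of stochastic gradient methods~\cite{davis}, the performance difference identity~\cite{kakade}, and the notion of known states~\cite{kearns}.

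\section{Preliminaries}\label{sec:prelim}

\paragraph{Problem Setup.}
An episode starts at $s_0$ and lasts $H$ steps, after which the environment restarts. There are $A\ge2$ actions and $S$ states other than $s_0$. As usual in episodic RL, each state $s$ belongs to one layer $h(s)\in\{0,\dots,H\}$. Transitions are unknown and there are no rewards. For a pair $x=(s,a)$ we write $h(x)=h(s)$ and $\pi(x)=\pi(a\mid s)$.

Let $p^\pi(s)$ be the probability that an episode visits $s$, and let $p^*(s)=\max_\pi p^\pi(s)$. The agent is given a goal $g\neq s_0$ and wants to maximize $p^\pi(g)$, which is proportional to the discounted occupancy of $g$. We describe the discount $\gamma\in(0,1)$ by
\[
\beta=\gamma^{-H}-1 .
\]
Constant $\beta$ means that the discount horizon $1/(1-\gamma)$ is proportional to $H$. For small $\beta$ it is about $H/\beta$.

\paragraph{The critic.}
The buffer holds $n$ episodes. Let $N(x)$ and $N(s)$ count the episodes containing $x$ and $s$, and let $N(x,s)$ count those in which $s$ comes after $x$. Let $\cX$ be the set of pairs in the buffer and $\cV$ the set of its states other than $s_0$.

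A positive example $(x,s)$ consists of a uniformly drawn transition $x$ and the state $s$ reached $\Delta\sim\mathrm{Geom}(1-\gamma)$ steps later, with $\Delta\ge1$. Replay mirrors the restarting environment: when an episode ends, it continues with an independent uniform episode from the buffer. The logits are $f(x,s)=\phi(x)^\top\psi(s)/\tau$, where $\phi,\psi$ are tables of unit vectors in $\mathbb R^d$ and $\tau$ is a temperature (equal to $1$ in~\cite{bastankhah}). For any batch size $m\ge2$ and independent positive examples $(x_j,s_j)$, the backward InfoNCE loss~\cite{oord} is
\begin{equation}\label{eq:loss}
\cL(f)=-\E\log\frac{\exp f(x_1,s_1)}{\sum_{j=1}^m\exp f(x_j,s_1)} .
\end{equation}
Both tables are trained by gradient descent on $\cL$, with renormalization after each step.

\paragraph{Initialization.}
Fix a unit vector $z$ and $c\in(0,1)$. We initialize
\[
\phi(x)\propto cz+\sigma\zeta_x,\qquad \psi(s)\propto c_sz+\sigma_s\zeta_s ,
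\]
where $\sigma^2=1-c^2$, $\sigma_s^2=1-c_s^2$, and the $\zeta$'s are independent $\mathcal N(0,I/d)$. Unless stated otherwise $c_s=c$ for all $s$, so the initialization knows nothing about the environment. We regard $z$ as the representation of an imaginary state $g_\circ$ with $c_{g_\circ}=1$.

\paragraph{The actor.}
The actor maximizes the score $F(x)=\phi(x)^\top(\psi(g)+\lambda z)/\tau$. SGCRL has $\lambda=0$, and we use $\lambda>0$ only in Theorem~\ref{thm:pac}(ii). Let $\bar F_h$ be the buffer's mean score in layer $h$. The actor takes the score-function gradient step
\begin{equation}\label{eq:actor}
\pi\leftarrow\mathrm{Proj}_{\Pi_\xi}(\pi+\eta U),\qquad
U(x)=\frac{N(x)}{n\,\pi(x)}\big(F(x)-\bar F_{h(x)}\big).
\end{equation}
The projection is Euclidean, and $\Pi_\xi$ is the set of policies giving every action probability at least $\xi>0$. This floor replaces the entropy regularizer. Appendix~\ref{app:alg} lists the full algorithm.

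\section{The critic turns an unseen goal into a count-based reward}

This section computes the score that the actor sees. All proofs are in Appendix~\ref{app:proofs}.

\subsection{An unseen goal is scored as an average of the visited states}

For $x\in\cX$ and $s\in\cV$ define the empirical density ratio
\[
\rho(x,s)=\frac{n\,N(x,s)}{N(x)N(s)}\in[0,n].
\]
For arbitrary initial similarities $c_s\in[-1,1]$, define
\[
a_s=\frac{\sigma^2c_s}{\sigma^2+\sigma_s^2},\qquad Z=1+\sum_{s\in\cV}a_sc_s .
\]

\begin{theorem}[Informal; see Theorem~\ref{thm:critic}]\label{thm:informal}
Suppose that $\tau$ is small, or that $\tau\le1$ and $\beta$ is small. If $d$ and the number of critic steps are polynomially large, then with high probability over the initialization the following holds for every buffer and every $x\in\cX$. Up to a term depending only on $y$ and $h(x)$,
\begin{equation}\label{eq:centroid}
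f(x,y)\approx
\begin{cases}
\log\big(1+\beta\rho(x,y)\big), & y\in\cV,\\[4pt]
\displaystyle\frac{c_y}{Z}\sum_{s\in\cV}a_s\log\big(1+\beta\rho(x,s)\big), & y\notin\cV.
\end{cases}
\end{equation}
\end{theorem}

The first line is the usual InfoNCE optimum. The second is a property of gradient descent, since the loss does not involve $f(x,y)$ for $y\notin\cV$. Under the default initialization, every visited state has the same weight $1/(|\cV|+2/c^2)$ in the score of an unseen goal.

The formula agrees with the interventions in~\cite{bastankhah}. States that start close to the goal representation attract the actor, and states that start opposite to it repel the actor. It also accounts for the poor exploration of an unfactored table of logits, whose goal column receives no gradient. In our regime the factorization matters because it couples the columns through $z$. Low rank is not needed, as $d$ may be arbitrarily large.

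\subsection{Long discount horizons make the average an inverse-count return}

When $\beta n$ is small, the logarithms in~\eqref{eq:centroid} are nearly linear. Up to a layer constant, the score of an unseen goal is then proportional to
\[
\sum_{s\in\cV}\rho(x,s)=\frac1{N(x)}\sum_{\text{episodes containing }x}\ \ \sum_{s\text{ after }x}\frac{n}{N(s)} .
\]
This is the Monte Carlo action value for the reward $n/N(s)$, although no part of the algorithm computes that reward. For constant $\beta$, a state visited once contributes only $O(\log n)$ to the sum in~\eqref{eq:centroid}.

\section{The discount horizon decides whether exploration is efficient}

We now put the critic back in the loop and ask three questions.

\subsection{RQ1. Does SGCRL find the goal?}

\begin{theorem}[Discovery]\label{thm:find}
For all $S,A,H$, $p\in(0,1]$ and $\delta\in(0,1)$ there are hyperparameters, with $\lambda=0$ and $\tau=1$, for which the following holds. In every MDP with $p^*(g)\ge p$, with probability at least $1-\delta$, SGCRL reaches $g$ within
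\[
\widetilde O\Big(S^4A^4H^6\Big(\frac Sp+S^2A^2H^2\Big)\Big)
\]
episodes. If instead $g$ is unreachable, then with the same probability and budget SGCRL runs a policy $\pi$ such that
\begin{equation}\label{eq:cover}
p^\pi(s)\ge\frac{p^*(s)}{32S}\qquad\text{for every $s$ with }p^*(s)\ge p .
\end{equation}
The dimension $d$, the horizon $1/(1-\gamma)$ and the number of critic steps are polynomial in $S,A,H,1/p$ and $\log(1/\delta)$.
\end{theorem}

Every algorithm needs order $1/p^*(g)$ episodes, so the dependence on $p$ is optimal up to logarithms. A binary tree shows that the factor $S$ in~\eqref{eq:cover} is optimal up to a constant.

The initial similarities also act as a prior. This gives one rigorous form of the conjecture in~\cite{bastankhah} that good representations spare SGCRL an exhaustive search. For a set $\cC$ of states, let $p^*_\cC(s)$ be the largest probability of reaching $s$ with all states after $s_0$ in $\cC$.

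\begin{corollary}\label{cor:prior}
Let $c\in(0,1)$ and $c_s\in[0,1]$ be arbitrary, and let $\cC\ni g$ be a set on which $c_s>0$. If the actor's step size is multiplied in each round by the scalar $Z$, then the discovery bound of Theorem~\ref{thm:find} holds whenever $p^*_\cC(g)\ge p$, with $S$ replaced by $\sum_sa_s/\min_{s\in\cC}a_s$. The hyperparameters may now depend on these similarities.
\end{corollary}

This bound does not otherwise depend on the number of states. For equal similarities the ratio is $S$, so the corollary also covers $c$ close to $1$.

\subsection{RQ2. Does SGCRL learn to reach the goal reliably?}

Once $g$ is in the buffer, its score switches to the first line of~\eqref{eq:centroid} and the actor exploits. Let the algorithm return the policy of the round with the most successes.

\begin{theorem}[Sample complexity]\label{thm:pac}
For all $S,A,H$ and $\varepsilon,\delta\in(0,1)$ there are hyperparameters, with $\tau=1$, such that after $\mathrm{poly}(S,A,H,1/\varepsilon,\log(1/\delta))$ episodes the returned policy has $p^\pi(g)\ge p^*(g)-\varepsilon$ with probability at least $1-\delta$:
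\begin{enumerate}
\item[(i)] in every deterministic MDP, with $\lambda=0$;
\item[(ii)] in every MDP, with a fixed $\lambda>0$.
\end{enumerate}
The dimension, the discount horizon and the number of critic steps are polynomial in the same quantities.
\end{theorem}

The tabular environments of~\cite{bastankhah} are deterministic, as in case (i). In case (ii), the term $\lambda z$ keeps the agent looking for better routes after it has found one. Theorems~\ref{thm:find} and~\ref{thm:pac} hold for every $\tau\le1$, with $d$ also polynomial in $1/\tau$.

\subsection{RQ3. Is the long discount horizon necessary?}

\begin{theorem}[Exponential lower bound]\label{thm:lower}
For every $\beta>0$ and integer $k\ge1$ there is an MDP with $A=2$, $p^*(g)=1/4$ and $S=O(k^3(1+\beta)^5/\beta)$ for which the following holds. Run SGCRL with $\gamma^{-H}=1+\beta$ and any $n\ge H$, $\xi\le1/4$ and $c\in(0,1)$. Initialize and train the critic as in Theorem~\ref{thm:critic}. If $\tau$ and $\eta$ are below inverse-polynomial thresholds, the probability of reaching $g$ in the first $2^{k/2}$ episodes is at most $2^{-k/2}$.
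\end{theorem}

For every fixed $\beta$ the bound is $\exp(\Omega(S^{1/3}))$ episodes. It remains superpolynomial when $\beta=S^{-1+\epsilon}$ for any fixed $\epsilon\in(0,1)$. So the polynomial ratio between discount horizon and episode length in Theorem~\ref{thm:find} reflects a real obstacle.

The hard MDP is a combination lock whose exits lead into two long corridors. Earlier exits lead slightly more often to the less visited corridor. This small advantage, summed along the corridor, outweighs the logarithmic novelty of the lock.

\section{Conclusion}

In the regime studied here, a contrastive critic treats a goal it has never seen as the average of the states it has seen. At long discount horizons this makes SGCRL a count-based method with polynomial sample complexity. At horizons comparable to the episode length it can fail. The analysis suggests a simple experiment: drawing more positives from other episodes lowers $\beta$, and should increase the relative weight of rare states.

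\paragraph{Limitations.}
The polynomials are large, especially those for the dimension and the discount horizon. The critic uses exact gradients of its loss on the buffer and stays near its initialization. Our theorems do not cover a critic carried over between rounds, a buffer of all past episodes, an actor that is a softmax of the current critic, or neural networks. The lower bound is proved only for small $\tau$ and $\eta$. We do not prove near-optimality in stochastic MDPs when $\lambda=0$.

\begin{thebibliography}{99}\small
\bibitem{bastankhah} M. Bastankhah, G. Liu, D. Arumugam, T. L. Griffiths, B. Eysenbach. Demystifying the mechanisms behind emergent exploration in goal-conditioned RL. arXiv:2510.14129, 2025.
\bibitem{liu} G. Liu, M. Tang, B. Eysenbach. A single goal is all you need. ICLR, 2025.
\bibitem{eysenbach} B. Eysenbach, T. Zhang, S. Levine, R. Salakhutdinov. Contrastive learning as goal-conditioned reinforcement learning. NeurIPS, 2022.
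\bibitem{osman} A. Osman et al. Self-supervised on-policy reinforcement learning via contrastive proximal policy optimisation. arXiv:2605.13554, 2026.
\bibitem{mohamed} F. Mohamed, C. Ji, B. Eysenbach, G. Berseth. Temporal representations for exploration. arXiv:2603.02008, 2026.
\bibitem{park} J. Park et al. Hyperspherical contrastive representations unlock planning and exploration. arXiv:2610.20409, 2026.
\bibitem{machado} M. C. Machado, M. G. Bellemare, M. Bowling. Count-based exploration with the successor representation. AAAI, 2020.
\bibitem{kearns} M. Kearns, S. Singh. Near-optimal reinforcement learning in polynomial time. Machine Learning, 2002.
\bibitem{rmax} R. Brafman, M. Tennenholtz. R-MAX: a general polynomial time algorithm for near-optimal reinforcement learning. JMLR, 2002.
\bibitem{hazan} E. Hazan, S. Kakade, K. Singh, A. Van Soest. Provably efficient maximum entropy exploration. ICML, 2019.
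\bibitem{amortila} P. Amortila, D. Foster, A. Krishnamurthy. Scalable online exploration via coverability. ICML, 2024.
\bibitem{ridel} O. Ridel, A. Cohen. Improved bounds for reward-agnostic and reward-free exploration. arXiv:2602.16363, 2026.
\bibitem{agarwal} A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods. JMLR, 2021.
\bibitem{pcpg} A. Agarwal, M. Henaff, S. Kakade, W. Sun. PC-PG: policy cover directed exploration for provable policy gradient learning. NeurIPS, 2020.
\bibitem{jacot} A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel. NeurIPS, 2018.
\bibitem{chizat} L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.
\bibitem{tajwar} F. Tajwar et al. Maximum likelihood reinforcement learning. arXiv:2602.02710, 2026.
\bibitem{davis} D. Davis, D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. SIAM J. Optimization, 2019.
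\bibitem{kakade} S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. ICML, 2002.
\bibitem{oord} A. van den Oord, Y. Li, O. Vinyals. Representation learning with contrastive predictive coding. arXiv:1807.03748, 2018.
\end{thebibliography}

\appendix

\section{The algorithm}\label{app:alg}

Draw the initial representations once, and let $\pi$ be uniform. Repeat for $K$ rounds:
\begin{enumerate}
\item Replace the buffer by $n$ independent episodes collected with $\pi$.
\item Starting from the initial representations, take $T$ simultaneous gradient steps on $\phi$ and $\psi$ for the loss~\eqref{eq:loss}. Renormalize every vector after each step.
\item Update $\pi$ by~\eqref{eq:actor}.
\end{enumerate}
Return the policy whose buffer had the largest $N(g)$.

\section{Theoretical results}\label{app:proofs}

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_1,\|\cdot\|_\infty$ are entrywise. Constants in $O(\cdot)$ are absolute, and $C$ denotes a sufficiently large absolute constant.

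\subsection{The InfoNCE loss as a function of the logits}

Put
\[
\omega=\log\big((1+\beta)(1+\beta n)\big),\qquad B=\max\{2,\ (1+\beta)^2nH,\ \sigma^{-2}\}.
\]
Then $|\cX|,|\cV|\le B$ and $\exp\omega\le B$. We view $\cL$ as a function of an $\cX\times\cV$ matrix. It is convex and unchanged by adding a constant to a column. Hence its gradient is \emph{centered}, meaning that each column sums to zero.

\begin{lemma}\label{lem:loss}
The matrix $f^*(x,s)=h(x)\log(1/\gamma)+\log(1+\beta\rho(x,s))$ minimizes $\cL$ and has entries in $[0,\omega]$. If $e$ is centered, $\|e\|\le3B^3$ and $R=\nabla\cL(f^*+e)$, then
\[
\|R\|\le\|e\|,\qquad \langle R,e\rangle\ge\frac{\|e\|^2}{90B^6}.
\]
\end{lemma}

\begin{proof}
Sum over the anchor's own episode and all later ones, using $\sum_{i\ge1}\gamma^{iH}=1/\beta$. The law of the positive state is
\[
P(s\mid x)=(1-\gamma)\gamma^{h(s)-h(x)-1}\Big(\frac{N(x,s)}{N(x)}+\frac{N(s)}{\beta n}\Big).
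\]
For fixed $s$ this is proportional to $\exp f^*(x,s)$. Given $s_1$ and the anchors in random order, the softmax of $f^*$ is therefore the posterior over which anchor generated $s_1$. So $f^*$ minimizes the cross-entropy~\eqref{eq:loss}. The range of $f^*$ follows from $\rho\le n$. Since $(1-\gamma)/\beta\ge\gamma^H/H$, we have $P(s)\ge\gamma^{2H}/(nH)\ge1/B$. Also $P(x)\ge1/B$.

The Hessian form $\nabla^2\cL(f)[e,e]$ is the expected variance of the numbers $e_j=e(x_j,s_1)$ under the softmax weights. It is at most $\|e\|^2$ for every matrix $e$, which gives $\|R\|\le\|e\|$.

If $\|f-f^*\|_\infty\le1$, every softmax weight is at least $\exp(-2)/(Bm)$. The variance is then at least
\[
\frac{\exp(-2)}{2Bm^2}\sum_{i\ne j}(e_i-e_j)^2 .
\]
In each term one index, say $j$, differs from $1$, so $x_j$ is independent of $(x_i,s_1)$. As $e$ is centered,
\[
\E[(e_i-e_j)^2\mid x_i,s_1]\ge\frac1B\sum_x\big(e(x,s_1)-e_i\big)^2\ge\frac1B\|e(\cdot,s_1)\|^2 .
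\]
Averaging over $s_1$ gives $\nabla^2\cL(f)[e,e]\ge\|e\|^2/(30B^3)$. Finally, $\langle R,e\rangle=\int_0^1\nabla^2\cL(f^*+te)[e,e]\,dt$. The integrand is nonnegative, and the last bound applies for $t\le1/(3B^3)$.
\end{proof}

\subsection{A formal version of Theorem~\ref{thm:informal} and proof}

Call the initialization \emph{good} if any two distinct table entries $v_i,v_j$, including $z$, satisfy $|v_i^\top v_j-c_ic_j|\le(\tau\omega)^2$. Here $c_i=c$ for entries of $\phi$. For $\tau\omega\le1$, Gaussian concentration of norms and inner products and a union bound show that this holds with probability at least $1-\delta/3$ whenever
\begin{equation}\label{eq:dim}
d\ge C(\tau\omega)^{-4}\log(SA/\delta).
\end{equation}

\begin{theorem}\label{thm:critic}
Suppose that $\tau\omega\le1/(CB^{20})$ and that the initialization is good. Let $\alpha=1/(180B^7)$. Train the critic on any buffer with step size $\alpha\tau^2$ for $T\ge2\alpha^{-2}\log(1/(\tau\omega))$ steps. Then for all $x\in\cX$ and all states $y\ne s_0$, including $g_\circ$, the two sides of~\eqref{eq:centroid} differ by a term depending only on $y$ and $h(x)$, plus $O(B^{21}\tau\omega^2)$.
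\end{theorem}

\begin{proof}
Write $\Gamma_{ij}$ for the current inner products and $\Delta_t=\max_{i\ne j}|\Gamma_{ij}-c_ic_j|$ for their deviation at step $t$. Let $R_t=\nabla\cL(f_t)$, extended by $R_t(x,y)=0$ for $y\notin\cV$.

\textbf{One step.}
Before normalization, the update subtracts $\alpha\tau\sum_sR_t(x,s)\psi(s)$ from $\phi(x)$ and $\alpha\tau\sum_{x'}R_t(x',y)\phi(x')$ from $\psi(y)$. Both vectors have norm at most $\alpha\tau\|R_t\|_1$, which the induction below keeps under $1/2$. For a unit vector $v$ and $\|u\|\le1/2$,
\[
\frac{v-u}{\|v-u\|}=v-u+(u^\top v)v+O(\|u\|^2).
\]
Hence
\begin{align*}
f_{t+1}(x,y)-f_t(x,y)={}&-\alpha\sum_sR_t(x,s)(\Gamma_{sy}-\Gamma_{xs}\Gamma_{xy})\\
&-\alpha\sum_{x'}R_t(x',y)(\Gamma_{xx'}-\Gamma_{x'y}\Gamma_{xy})+O(\alpha^2\tau\|R_t\|_1^2).
\end{align*}
Up to $O(\Delta_t)$, the two brackets equal $\sigma^2c_sc_y+\sigma_y^2\one\{s=y\}$ and $c^2\sigma_y^2+\sigma^2\one\{x=x'\}$. The term $c^2\sigma_y^2$ drops out because $R_t$ is centered. Therefore
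\begin{equation}\label{eq:step}
f_{t+1}(x,y)=f_t(x,y)-\alpha\Big[\sigma^2c_y\sum_sc_sR_t(x,s)+(\sigma^2+\sigma_y^2)R_t(x,y)\Big]+E_t(x,y),
\end{equation}
where $|E_t(x,y)|=O\big(\alpha\|R_t\|_1(\Delta_t+\tau\|R_t\|_1)\big)$. On the columns in $\cV$ this reads $f_{t+1}=f_t-\alpha R_t\Theta+E_t$, with
\[
\Theta=\sigma^2\mathbf c\mathbf c^\top+\mathrm{diag}(\sigma^2+\sigma_s^2),\qquad \mathbf c=(c_s)_{s\in\cV},\qquad B^{-1}I\preceq\sigma^2I\preceq\Theta\preceq2BI .
\]

\textbf{Convergence on visited states.}
Let $e_t$ be $f_t-f^*$ with its column means removed, so that $R_t=\nabla\cL(f^*+e_t)$. Put $\|e\|_*^2=\mathrm{tr}(e\Theta^{-1}e^\top)$. Then $\|e\|\le\sqrt{2B}\|e\|_*$ and $\|e\|_*\le\sqrt B\|e\|$. We prove by induction that
\begin{equation}\label{eq:contract}
\|e_t\|_*\le2B^{3/2}\omega\,(1-\alpha^2/2)^t .
\end{equation}
Each column of $f_0$ is within $\tau\omega^2\le\omega$ of a constant. So $\|e_0\|\le2B\omega$, which gives the case $t=0$.

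Assume~\eqref{eq:contract} up to step $t$. For $i\le t$ we then have $\|e_i\|\le3B^2\omega(1-\alpha^2/2)^i\le3B^3$, so Lemma~\ref{lem:loss} applies. It gives $\|R_i\|_1\le B\|e_i\|$, and thus
\begin{equation}\label{eq:path}
\alpha\sum_{i\le t}\|R_i\|_1\le\frac{6B^3\omega}{\alpha}=O(B^{10}\omega).
\end{equation}
Each vector moves by $O(\alpha\tau\|R_i\|_1)$ in step $i$. Hence $\Delta_t+\tau\|R_t\|_1=O(B^{10}\tau\omega)$, and
\begin{equation}\label{eq:err}
|E_t(x,y)|=O\big(\alpha\|R_t\|_1B^{10}\tau\omega\big).
\end{equation}
Lemma~\ref{lem:loss} also gives $\langle R_t,e_t\rangle\ge2B\alpha\|e_t\|^2$, so
\[
\|e_t-\alpha R_t\Theta\|_*^2\le\|e_t\|_*^2-4B\alpha^2\|e_t\|^2+2B\alpha^2\|e_t\|^2\le(1-2\alpha^2)\|e_t\|_*^2 .
\]
The matrix $R_t\Theta$ is centered, so $e_{t+1}$ is $e_t-\alpha R_t\Theta$ plus the centered part of $E_t$. By~\eqref{eq:err}, that part has $*$-norm at most
\[
B^{3/2}\|E_t\|_\infty=O(\alpha B^{13}\tau\omega)\|e_t\|_*\le\tfrac12\alpha^2\|e_t\|_* ,
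\]
where we used $\tau\omega\le1/(CB^{20})$. Since $\sqrt{1-2\alpha^2}\le1-\alpha^2$, the induction is complete. By the choice of $T$, $\|e_T\|\le3B^2\tau\omega^2$. This proves the claim for $y\in\cV$.

\textbf{A conserved quantity for unseen states.}
Let $\kappa_s=a_s/Z$. Direct multiplication gives $\Theta\kappa=\sigma^2\mathbf c$. In particular $\|\kappa\|\le\|\mathbf c\|$, so $\|\kappa\|_1\le B$. For $y\notin\cV$ define
\[
I_t(x)=f_t(x,y)-c_y\sum_{s\in\cV}\kappa_sf_t(x,s).
\]
The main terms of~\eqref{eq:step} change $I_t$ by $-\alpha\sigma^2c_yR_t\mathbf c+\alpha c_yR_t\Theta\kappa=0$. By~\eqref{eq:path} and~\eqref{eq:err}, the error terms change it by $O(B^{21}\tau\omega^2)$ in total. Initially, $I_0(x)$ is within $O(B\tau\omega^2)$ of a number independent of $x$. Substituting the estimate for $f_T(x,s)$, $s\in\cV$, into $I_T$ finishes the proof.
\end{proof}

For $\tau,\beta\le1$ we have $\omega\le2n\beta$ and $|\log(1+\beta\rho)-\beta\rho|\le n^2\beta^2$. Under the conditions of Theorem~\ref{thm:critic}, and up to a term depending only on $y$ and $h(x)$, it follows that
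\begin{equation}\label{eq:linear}
\frac{f(x,y)}\beta=O(B^{23}\beta)+
\begin{cases}\rho(x,y),&y\in\cV,\\[2pt] \frac{c_y}Z\sum_{s\in\cV}a_s\rho(x,s),&y\notin\cV.\end{cases}
\end{equation}

\subsection{The actor at long discount horizons}

Let $\Lambda=\sqrt H/\xi$ and $\ell(p)=\sum_{j=1}^n(1-(1-p)^j)/j$, so that $\ell'(p)=(1-(1-p)^n)/p$. On $[0,1]$,
\begin{equation}\label{eq:ell}
0\le\ell\le1+\log n,\qquad \max\Big\{1,\frac1{p+1/n}\Big\}\le\ell'(p)\le\frac1p,\qquad p^2|\ell''(p)|\le1 .
\end{equation}
These follow from $(1-p)^n\le1/(1+np)$ and $-p^2\ell''(p)=\Pr(\mathrm{Bin}(n,p)\ge2)$.

Fix weights $w_y\ge0$, a nonempty set $\cC$ on which $w_y\ge1$, and a goal weight $M\ge0$. Put
\[
\bar w_y=w_y+M\one\{y=g\},\qquad W_0=\sum_yw_y,\qquad W=W_0+M,\qquad J(\pi)=\sum_y\bar w_y\,\ell(p^\pi(y)).
\]
We differentiate $p^\pi(y)$ as the polynomial in $\pi$ obtained by summing over trajectories that end at $y$. Let $G_y(x)=N(x,y)/(N(y)\pi(x))$ for $y\in\cV$, and let $G_y=0$ otherwise.

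\begin{lemma}\label{lem:basic}
For $\pi,\pi'\in\Pi_\xi$:
(a) $\E G_y=\nabla\ell(p^\pi(y))$ and $\|G_y\|\le\Lambda$;
(b) $p^{\pi'}(y)\le\exp(\Lambda\|\pi'-\pi\|)\,p^\pi(y)$, and hence $p^{\pi'}(y)\le p^\pi(y)+\Lambda\|\pi'-\pi\|$;
(c) the Hessian of $J$ at $\pi$ has operator norm at most $L=2W\Lambda^2$.
\end{lemma}

\begin{proof}
(a) Write $p=p^\pi(y)$. Given $N(y)\ge1$, the ratio $N(x,y)/N(y)$ has mean $\Pr(x\text{ and then }y)/p$. Also $\Pr(N(y)\ge1)=p\ell'(p)$ and $\partial p/\partial\pi(x)=\Pr(x\text{ and then }y)/\pi(x)$. This gives the mean. The norm bound holds because $N(\cdot,y)/N(y)$ is a probability vector on each layer before $y$.

(b, c) The polynomial $p^\pi(y)$ has nonnegative coefficients, and each monomial is a product of at most $H$ distinct entries of $\pi$. Over these entries $\sum_x|v(x)|/\pi(x)\le\Lambda\|v\|$. So the first and second derivatives of $p^\pi(y)$ in direction $v$ are at most $p\Lambda\|v\|$ and $p\Lambda^2\|v\|^2$ in absolute value. Integration gives (b). The chain rule and~\eqref{eq:ell} give (c).
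\end{proof}

For $\pi\in\Pi_\xi$, let $\hat\pi$ maximize the strongly concave function $J(\cdot)-L\|\cdot-\pi\|^2$ over $\Pi_\xi$. Let $\tilde J(\pi)$ be the maximum, and put $\chi(\pi)=2L\|\hat\pi-\pi\|$. Optimality gives, for all $\pi'\in\Pi_\xi$,
\begin{equation}\label{eq:opt}
\langle\nabla J(\hat\pi),\pi'-\hat\pi\rangle\le2L\langle\hat\pi-\pi,\pi'-\hat\pi\rangle\le\chi(\pi)\|\pi'-\hat\pi\| .
\end{equation}
We write $\hat p=p^{\hat\pi}$ and note that $\Lambda\|\hat\pi-\pi\|=\chi(\pi)/(4W\Lambda)$.

\begin{lemma}[Nearly stationary policies explore]\label{lem:stationary}
Let $\xi\le1/(2AH)$ and $\chi(\pi)\le1/6$.
\begin{enumerate}
\item[(a)] If $M=0$, then $p^*_\cC(y)\le16W\,(p^\pi(y)+1/n)$ for all $y\in\cC$.
\item[(b)] If $M>0$ and all $w_y=1$, then $p^*(g)\le p^\pi(g)+2S/M+5W/n+2AH\xi$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (b), take $y=g$ and let $\cC$ contain all states. Let $\pi^*$ be a deterministic Markov policy attaining $p^*_\cC(y)$, and set $\pi'=(1-A\xi)\pi^*+\xi\in\Pi_\xi$.

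Let $r(s)=w_s\ell'(\hat p(s))$. Let $Q$ be the action value of $\hat\pi$ for the reward $\bar w_s\ell'(\hat p(s))$, paid on arrival at $s$. Then $\partial J(\hat\pi)/\partial\pi(a\mid s)=\hat p(s)Q(s,a)$. Put $\mathrm{Adv}(s)=\sum_a(\pi'-\hat\pi)(a\mid s)\,Q(s,a)$, with value $0$ in the last layer. Applying~\eqref{eq:opt} to the policy that differs from $\hat\pi$ only by using $\pi'$ at $s$ gives
\[
\hat p(s)\,\mathrm{Adv}(s)\le\sqrt2/6\le1/4 .
\]
Call $s$ \emph{known} if $s=s_0$, or if $s\in\cC$ and $\hat p(s)\ge1/n$. By~\eqref{eq:ell}, every known $s\ne s_0$ has $\mathrm{Adv}(s)\le r(s)/2$.

Consider the strategy that follows $\pi'$ until it enters a state that is not known, and follows $\hat\pi$ from then on. Let $q(s)$ be its probability of visiting $s$. Let $\mu(s)\le q(s)$ be its probability of visiting $s$ with all earlier states known. Telescoping the value function of $\hat\pi$ along its trajectories gives
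\[
\sum_{s\ne s_0}\bar w_s\ell'(\hat p(s))\big(q(s)-\hat p(s)\big)=\sum_{s\text{ known}}\mu(s)\,\mathrm{Adv}(s)\le\frac14+\frac12\sum_{s\neq s_0}\mu(s)r(s).
\]
Since $q\ge\mu$ and $\sum_sr(s)\hat p(s)\le W_0$, the last sum can be absorbed on the left:
\begin{equation}\label{eq:absorb}
\frac12\sum_{s\ne s_0}\mu(s)r(s)+M\ell'(\hat p(g))\big(\mu(g)-\hat p(g)\big)\le\frac54W_0 .
\end{equation}
Let $u$ be the sum of $\mu(s)$ over the states of $\cC$ that are not known. These have $r(s)\ge n/2$, and the second term of~\eqref{eq:absorb} is at least $-M$. So $u\le5W/n$. A trajectory of $\pi'$ that reaches $y$ inside $\cC$ is counted by $\mu(y)$ or by $u$. Hence
\begin{equation}\label{eq:compare}
(1-AH\xi)\,p^*_\cC(y)\le\mu(y)+5W/n .
\end{equation}

In case (a), \eqref{eq:absorb} gives $\mu(y)\le\frac52W(\hat p(y)+1/n)$, so $p^*_\cC(y)\le15W(\hat p(y)+1/n)$. Lemma~\ref{lem:basic}(b) gives $\hat p(y)\le\exp(1/24)p^\pi(y)\le\frac{16}{15}p^\pi(y)$.

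In case (b), \eqref{eq:absorb} and $\ell'\ge1$ give $\mu(g)\le\hat p(g)+2S/M$. Lemma~\ref{lem:basic}(b) gives $\hat p(g)\le p^\pi(g)+\xi$. Insert both bounds in~\eqref{eq:compare}.
\end{proof}

\begin{lemma}[Hitting time]\label{lem:hit}
Let $n\ge10^4W^2AH/\xi$ and $\eta_0=1/(1200W^3\Lambda^4)$. Suppose that in every round, for all $x\in\cX$ and up to a layer constant,
\begin{equation}\label{eq:form}
\frac\eta{\eta_0}F(x)=\sum_{y\in\cV}\tilde w_y\,\rho(x,y)+\mathrm{err}(x),\qquad |\mathrm{err}(x)|\le\frac1{200\Lambda},
\end{equation}
where $\tilde w_y\in[0,\bar w_y]$ may depend on the buffer. Let $\cG\subseteq\Pi_\xi$ be such that every $\pi\in\Pi_\xi\setminus\cG$ satisfies
\begin{equation}\label{eq:bias}
\chi(\pi)>\frac16\qquad\text{and}\qquad\Lambda\,\E_\pi\sum_{y\in\cV}(\bar w_y-\tilde w_y)\le\frac{\chi(\pi)}8 .
\end{equation}
Then with probability at least $1-\delta/3$ the actor enters $\cG$ within $K=O(W^4\Lambda^4\log n\,\log(3/\delta))$ rounds.
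\end{lemma}

\begin{proof}
We have $N(x)\rho(x,y)/(n\pi(x))=G_y(x)$. The buffer mean of $\rho(\cdot,y)$ in layer $h$ is $\one\{h(y)>h\}$. So the sum in~\eqref{eq:form} has a layer mean $b_h\in[0,W]$, whose contribution to $(\eta/\eta_0)U(s,a)$ is
\[
-b_h\frac{N(s)}n-b_hY(s,a),\qquad Y(s,a)=\frac{N(s,a)-\pi(a\mid s)N(s)}{n\,\pi(a\mid s)} .
\]
The first term is constant in $a$ and does not affect the projection. Given $N(s)$, the count $N(s,a)$ is binomial, so $\E\|Y\|^2\le AH/(n\xi)\le(100W)^{-2}$. The terms $\mathrm{err}(x)$ contribute a vector of norm at most $1/100$.

The update is therefore $\pi^+=\mathrm{Proj}_{\Pi_\xi}(\pi+\eta_0V)$, where $V-\sum_y\tilde w_yG_y$ has root mean square norm at most $1/50$. For $\pi\notin\cG$, Lemma~\ref{lem:basic}(a) and~\eqref{eq:bias} give
\[
\|\E V-\nabla J(\pi)\|\le\frac1{50}+\frac\chi8\le\frac\chi4,\qquad \E\|V\|^2\le2W^2\Lambda^2 .
\]
Projection is nonexpansive, so
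\[
\tilde J(\pi^+)\ge J(\hat\pi)-L\|\hat\pi-\pi-\eta_0V\|^2=\tilde J(\pi)+2L\eta_0\langle\hat\pi-\pi,V\rangle-L\eta_0^2\|V\|^2 .
\]
The first inequality of~\eqref{eq:opt} with $\pi'=\pi$, together with Lemma~\ref{lem:basic}(c), gives $\langle\hat\pi-\pi,\nabla J(\pi)\rangle\ge L\|\hat\pi-\pi\|^2$. Hence outside $\cG$,
\[
\E\tilde J(\pi^+)-\tilde J(\pi)\ge\eta_0\Big(\frac{\chi^2}2-\frac{\chi^2}4-4\eta_0W^3\Lambda^4\Big)\ge\frac{\eta_0}{300}.
\]
Since $0\le\tilde J\le W(1+\log n)$, the expected time to enter $\cG$ from any policy is at most $300W(1+\log n)/\eta_0$. By Markov's inequality, each block of twice that length enters $\cG$ with conditional probability at least $1/2$. Use $\lceil\log_2(3/\delta)\rceil$ blocks.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:find}, Corollary~\ref{cor:prior} and Theorem~\ref{thm:pac}}

In each proof $\eta=\eta_0\varkappa/\beta$, with a scale $\varkappa$ that does not depend on $\beta$. We first fix $\xi,c,\lambda,n,K$ and $\varkappa$. We then take $\beta\le1$ small enough that $\tau\omega\le1/(CB^{20})$ and that the error in~\eqref{eq:linear}, multiplied by $\varkappa(1+\lambda)$, is at most $1/(200\Lambda)$. An inverse-polynomial $\beta$ suffices. Finally we take $d$ from~\eqref{eq:dim} and the critic's step size and $T$ from Theorem~\ref{thm:critic}. We condition on a good initialization, which fails with probability at most $\delta/3$.

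Under the default initialization, $a_s=c/2$ and $1\le Z\le1+c^2S/2$.

\begin{proof}[Proof of Theorem~\ref{thm:find}]
Take $w_y=1$, $M=0$, $\cC$ the set of all states, and
\[
\xi=\frac1{2AH},\qquad c^2=\frac1{24S^2\Lambda},\qquad \varkappa=\frac2{c^2},\qquad n=\Big\lceil2\cdot10^4S^2A^2H^2+\frac{32S}p\log\frac3\delta\Big\rceil .
\]
By~\eqref{eq:linear}, rounds with $g\notin\cV$ satisfy~\eqref{eq:form} with $\tilde w_y=1/Z$. Consider the auxiliary process that uses this same formula, with zero error, in rounds with $g\in\cV$. It agrees with SGCRL until the first buffer containing $g$ has been collected.

Let $\cG=\{\chi\le1/6\}$. Condition~\eqref{eq:bias} holds because $\Lambda S(1-1/Z)\le\Lambda c^2S^2/2=1/48$. By Lemma~\ref{lem:hit}, with probability at least $1-\delta/3$ the process enters $\cG$ within $\widetilde O(S^4A^4H^6)$ rounds. By Lemma~\ref{lem:stationary}(a) and $1/n\le p/(32S)$, every policy in $\cG$ satisfies~\eqref{eq:cover}. This proves the claim for an unreachable goal.

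If $p^*(g)\ge p$, the buffer collected by the first policy in $\cG$ misses $g$ with probability at most $\exp(-np/(32S))\le\delta/3$. Multiplying the number of rounds by $n$ gives the bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:prior}]
Let $a_{\min}=\min_{s\in\cC}a_s$, $w_y=a_y/a_{\min}$, $M=0$ and $\varkappa=Z/(c_ga_{\min})$. When choosing $\beta$, use the bound $Z\le1+nH$. Then~\eqref{eq:linear} gives $\tilde w_y=w_y$, so the second condition in~\eqref{eq:bias} is trivial. Repeat the preceding proof with $W$ in place of $S$ and $p^*_\cC$ in place of $p^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pac}]
Take $w_y=1$, $\xi=\varepsilon/(16AH)$ and
\[
\varkappa=M=\frac2{c(c+\lambda)},\qquad\theta=\frac c{c+\lambda}.
\]
In both cases we will have $M\ge16S/\varepsilon$. Choose $n$ and $K$ as in Lemma~\ref{lem:hit}, with also $n\ge8\varepsilon^{-2}\log(6K/\delta)$. Both can be polynomial, since $K$ depends only logarithmically on $n$. By~\eqref{eq:linear}, every round satisfies~\eqref{eq:form} with
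\begin{equation}\label{eq:weights}
\tilde w_y=M\one\{y=g\}+\frac{1-\theta\one\{g\in\cV\}}Z,\qquad
\sum_{y\in\cV}(\bar w_y-\tilde w_y)\le S\Big(\theta\one\{g\in\cV\}+\frac{c^2S}2\Big).
\end{equation}
Let $\cG=\{\pi\in\Pi_\xi:p^\pi(g)\ge p^*(g)-\varepsilon/2\}$. Since $2S/M+5W/n+2AH\xi\le\varepsilon/2$, Lemma~\ref{lem:stationary}(b) shows that $\chi>1/6$ outside $\cG$.

It suffices to verify the second condition in~\eqref{eq:bias}. Lemma~\ref{lem:hit} then gives a round with policy in $\cG$. By Hoeffding's inequality, with probability at least $1-\delta/3$ all $K$ success frequencies are accurate to $\varepsilon/4$. The returned policy is then $\varepsilon$-optimal.

\textbf{Case (ii).}
Take $M=16S/\varepsilon$, $c^2=1/(24\Lambda SW)$ and $\lambda=2/(cM)-c>0$. Then $\theta=c^2M/2$. By~\eqref{eq:weights}, the left side of the condition is at most $\Lambda SWc^2/2=1/48$, as required.

\textbf{Case (i).}
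We may assume $p^*(g)=1$. Take $\lambda=0$, $M=1300S^{5/2}\Lambda^2/\varepsilon$ and $c^2=2/M$. Fix $\pi\notin\cG$ and let $\vartheta=\Pr_\pi(g\in\cV)=1-(1-p^\pi(g))^n$. We have $\Lambda S^2/M\le1/96\le\chi/16$. By~\eqref{eq:weights}, it is therefore enough to show that $\chi\ge16S\Lambda\vartheta$.

Suppose not. Then $\vartheta>1/(96S\Lambda)$ and $\Lambda\|\hat\pi-\pi\|\le4S/W\le\varepsilon/8$. By Lemma~\ref{lem:basic}(b),
\[
p^\pi(g)/2\le\hat p(g)\le1-3\varepsilon/8 .
\]
By concavity, $\hat\vartheta=1-(1-\hat p(g))^n\ge\vartheta/2$.

Let $v(s)$ be the probability that $\hat\pi$ reaches $g$ from $s$, and let $sa$ be the successor of $(s,a)$. Let $\pi'=(1-A\xi)\pi^\circ+\xi$, where $\pi^\circ$ picks an action maximizing $v(sa)$. States with $v(s)=0$ have $v(sa)=0$ for all $a$ and do not contribute to $\nabla\hat p(g)$. Conditioning a trajectory of $\hat\pi$ on reaching $g$, and using $t-1\ge\log t$, we get
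\begin{align*}
\langle\nabla\log\hat p(g),\pi'-\hat\pi\rangle
&=\E\Big[\sum_{h<h(g)}\Big(\frac{\sum_a\pi'(a\mid s_h)v(s_ha)}{v(s_h)}-1\Big)\Bigm|g\Big]\\
&\ge\E\Big[\sum_{h<h(g)}\log\frac{(1-A\xi)v(s_{h+1})}{v(s_h)}\Bigm|g\Big]
\ge-\log\hat p(g)-2AH\xi\ge\frac\varepsilon4 .
\end{align*}
Now $\nabla J(\hat\pi)$ equals $M\hat\vartheta\,\nabla\log\hat p(g)$ plus a vector of norm at most $S\Lambda$. There are at most $S$ states at which actions are taken, so $\|\pi'-\hat\pi\|\le\sqrt{2S}$. Thus~\eqref{eq:opt} gives
\[
\chi\ge\frac{M\vartheta\varepsilon}{8\sqrt{2S}}-S\Lambda\ge\vartheta\Big(\frac{M\varepsilon}{8\sqrt{2S}}-96S^2\Lambda^2\Big)\ge16S\Lambda\vartheta ,
\]
a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\textbf{The MDP.}
Let $D=\lceil Ck^3(1+\beta)^5/\beta\rceil$ and $H=k+1+D$. There are two corridors $u_1,\dots,u_H$ and $v_1,\dots,v_H$, along which both actions move forward. There is also a lock $l_1,\dots,l_{k+1}$ with $l_{k+1}=g$. So $S=2H+k+1$.

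From $s_0$, both actions lead to $u_1,l_1,v_1$ with probabilities $\frac18,\frac14,\frac58$. At $l_j$ with $j\le k$, action $+$ leads to $l_{j+1}$. Action $-$ leads to $u_{j+1}$ with probability $q_j=(k+1-j)/(2k)$, and otherwise to $v_{j+1}$. From $g$, both actions lead to $v_{k+2}$. Clearly $p^*(g)=1/4$. Put
\[
\nu=\frac\beta{2(1+\beta)^2},\qquad\varepsilon_0=\frac\nu{256k\beta}\le\frac1{512k}.
\]
While $\pi(+\mid l_j)\le\frac12+\varepsilon_0$ for all $j$, each episode reaches $g$ with probability at most $2^{-k}/2$. It suffices to show that this condition fails during the first $2^{k/2}$ episodes with probability at most $2^{-k/2}/2$. We may assume $n\le2^{k/2}$, since otherwise all these episodes use the uniform policy. Then $\omega\le2k(1+\beta)$.

\textbf{The score.}
As in the proof of Theorem~\ref{thm:find}, we may let the actor use the second line of~\eqref{eq:centroid} even when $g\in\cV$. Let $Z_0=S+2/c^2$, and let $\tilde F$ be $Z_0F$ with its layer constant removed. For $\tau$ below an inverse-polynomial threshold, Theorem~\ref{thm:critic} gives
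\[
\Big|\tilde F(x)-\frac{Z_0}{|\cV|+2/c^2}\sum_{s\in\cV}\log(1+\beta\rho(x,s))\Big|\le\omega,\qquad\text{and so}\qquad|\tilde F(x)|\le2S\omega .
\]
Fix the current policy. Let $b\in[\frac18,\frac14]$ be its probability of ending in $u_H$, and let $\hat b$ be the fraction of the buffer that does so. Let $\hat q(x)$ be the same fraction among the episodes containing $x$. Define
\[
\Phi_b(q)=\log\Big(1+\frac{\beta q}b\Big)+\log\Big(1+\frac{\beta(1-q)}{1-b}\Big).
\]
On $[0,1]$ this function is $8\beta$-Lipschitz and takes values in $[0,8\beta]$.

Let $\mathcal E$ be the event that each of $u_1,v_1$ occurs in at least $n/16$ of the episodes $2,\dots,n$. It fails with probability $\exp(-\Omega(n))$. On $\mathcal E$ we have $|\cV|\ge S-k-1$, so replacing the prefactor above by $1$ costs $O(k\omega)$. The first $k+1$ layers contribute $O(k\omega)$ to the sum. For $h(x)\le k$, each of the last $D$ layers contributes $\Phi_{\hat b}(\hat q(x))$. Thus on $\mathcal E$,
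\begin{equation}\label{eq:approx}
\tilde F(x)=D\,\Phi_b(\hat q(x))+O\big(k\omega+D\beta|\hat b-b|\big)\qquad\text{for all $x\in\cX$ with }h(x)\le k .
\end{equation}
Off $\mathcal E$ the error is $O(S\omega+D\beta)$. Since $n\ge H\ge S/3$, the expected maximal error is $O(k\omega+D\beta/\sqrt n)$, even conditionally on the first episode.

\textbf{The drift.}
Fix $j\le k$, write $x_\pm=(l_j,\pm)$, and suppose $|\pi(x_+)-\frac12|\le\varepsilon_0$. Let $\E_\pm$ denote expectation given that the first episode contains $x_\pm$. Episodes are exchangeable, so
\[
\E\,U(x_\pm)=p^\pi(l_j)\,\E_\pm\big[F(x_\pm)-\bar F_j\big].
\]
By~\eqref{eq:approx}, the main term of the rescaled baseline is $(D/n)\sum_{h(x)=j}N(x)\Phi_b(\hat q(x))$. Replacing one episode changes it by $O(D\beta/n)$, so its expectations under $\E_+$ and $\E_-$ differ by at most that amount.

Let $\Psi(N,q)=\E\,\Phi_b(\mathrm{Bin}(N,q)/N)$. Under $\E_\pm$, the count $N(x_\pm)$ is distributed as $N_\pm=1+\mathrm{Bin}(n-1,p^\pi(l_j)\pi(x_\pm))$. The episodes it counts end in $u_H$ independently, with probability $q_-=q_j$ for $x_-$ and some $q_+\le q_j-1/(2k)$ for $x_+$. Hence
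\begin{equation}\label{eq:drift0}
Z_0\,\E[U(x_+)-U(x_-)]\le p^\pi(l_j)\Big(D\,\E\Psi(N_+,q_+)-D\,\E\Psi(N_-,q_-)+O\big(k\omega+D\beta/\sqrt n\big)\Big).
\end{equation}

We first compare $q_+$ with $q_-$. Write $\Phi_b$ as the sum of
\[
\log\Big(1+\frac{\beta q}{1-b}\Big)+\log\Big(1+\frac{\beta(1-q)}{1-b}\Big)
\qquad\text{and}\qquad
\log\Big(1+\frac{\beta q}b\Big)-\log\Big(1+\frac{\beta q}{1-b}\Big).
\]
The first function is concave and symmetric about $\frac12$. The second has derivative
\[
\frac{\beta(1-2b)}{(b+\beta q)(1-b+\beta q)}\ge\nu .
\]
The function $\Psi(N,\cdot)$ is the Bernstein polynomial of $\Phi_b$. Bernstein polynomials preserve concavity, symmetry and monotonicity, and they fix linear functions. So $\Psi(N,\cdot)$ has slope at least $\nu$ on $[0,\frac12]$. As $q_j\le\frac12$, we get $\Psi(N,q_+)\le\Psi(N,q_-)-\nu/(2k)$ for every $N\ge1$.

We next compare $N_+$ with $N_-$ at the same $q$. The stochastically smaller sample is obtained from the larger one by deleting each trial except the first with probability at most $4\varepsilon_0$. The sample mean changes by at most the fraction deleted. So $|\E\Psi(N_+,q)-\E\Psi(N_-,q)|\le32\beta\varepsilon_0=\nu/(8k)$.

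Finally, $k\omega\le2k^2(1+\beta)$ and $\sqrt n\ge\sqrt D\ge\sqrt C\,k(1+\beta)^2$. For large $C$, the error term in~\eqref{eq:drift0} is therefore at most $D\nu/(8k)$. Altogether,
\begin{equation}\label{eq:drift}
Z_0\,\E[U(x_+)-U(x_-)]\le-p^\pi(l_j)\frac{D\nu}{4k}.
\end{equation}

\textbf{The barrier.}
The update adds $X=\frac\eta2(U(x_+)-U(x_-))$ to $\pi(x_+)$ and clips the result to $[\xi,1-\xi]$. Put
\[
\bar x=\frac{2\eta S\omega}{\xi Z_0},\qquad\iota=\frac{D\nu\xi}{16kS\omega}\le1,
\]
where the inequality uses $\nu\le\omega$. For every policy, $|X|\le\bar xN(l_j)/n$, and so $\E X^2\le\bar x^2p^\pi(l_j)$. In the window $|\pi(x_+)-\frac12|\le\varepsilon_0$, \eqref{eq:drift} gives $\E X\le-\iota\bar x\,p^\pi(l_j)$. Since $\exp t\le1+t+t^2$ for $|t|\le1$, we obtain $\E\exp(\iota X/\bar x)\le1$ in this window.

Let $\eta$ be small enough that $\bar x\le\iota\varepsilon_0/(3k)$, and define $Y=\exp\big(\iota(\pi(x_+)-\frac12)/\bar x\big)$. Initially $Y=1$. Inside the window there is no clipping, so $Y$ does not increase in expectation. From below the window one step cannot pass $\frac12$, so the next value of $Y$ is at most $1$. Thus $\E Y$ grows by at most $1$ per round until $\pi(x_+)$ first exceeds $\frac12+\varepsilon_0$. At that time $Y\ge\exp(3k)$.

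By Markov's inequality and a union bound over $j$, some lock state crosses this barrier within $2^{k/2}$ rounds with probability at most $k(2^{k/2}+1)\exp(-3k)\le2^{-k/2}/2$. \qed

\end{document}
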